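\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\Abs}{\operatorname{Abs}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pinv}[1]{{#1}^{-\mathrm{P}}}
\newcommand{\uinv}[1]{{#1}^{-\mathrm{U}}}

\begin{document}

\title{Magnitude-Preserving Transformations and a Short Proof\\
of the Unit-Consistent Inverse Theorem}
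\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Uhlmann's theorem on the unit-consistent (UC)
generalized inverse, for real, complex, and quaternion matrices of any
size, rank, and pattern of zeros. It rests on one observation: the
Moore-Penrose inverse is already consistent with any nonsingular diagonal
transformation that leaves the magnitudes of the elements of its argument
unchanged. This yields both the unit consistency of the UC inverse and its
independence of the factors used to reach a given scaled matrix. The
scaled matrix itself is obtained from one orthogonal projection. No
matrix-scaling theorem, rank factorization, or separate treatment of zero
rows and columns is required.
\end{abstract}

\section{Introduction}

When the variables of a linear model are re-expressed in new units, its
matrix $\A$ becomes $\D\A\E$ for nonsingular diagonal $\D$ and $\E$. A
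solution computed from a true inverse is simply converted to the new
units, but a solution computed from the Moore-Penrose inverse may become
a physically different solution. Uhlmann~\cite{u16,u18} removed this
defect by scaling $\A$ to a canonical form, taking the Moore-Penrose
inverse of that form, and scaling back. His main
theorem~\cite[Theorem~V.4]{u16} states that this can be done for every
matrix, and that the result is a rank-preserving generalized inverse
satisfying
\begin{equation}
   \uinv{(\D\A\E)} ~=~ \E^{-1}\uinv{\A}\D^{-1}.
\end{equation}
This unit-consistent (UC) inverse has since been applied in
robotics~\cite{zu18} and in process control~\cite{rga}.

The proof in~\cite{u16} first treats matrices with no zero elements. It
then reaches general matrices by deleting zero rows and columns and
invoking a scaling theorem of Rothblum and Zenios~\cite{rz92}. That
theorem determines the scaled matrix but not the diagonal factors that
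produce it, so a further argument, based on rank factorization, is given
in an appendix to show that the choice of factors is
immaterial\footnote{The appendix is an essential part of that proof. The
consistency calculation assumes that the scale factors of $\D\A\E$, for
positive $\D$ and $\E$, are those of $\A$ divided by $\D$ and $\E$. This
cannot hold literally, since $\D=2\I$ and $\E=\I/2$ leave $\A$ unchanged.
It is independence of the factors that justifies the substitution.}. The
journal version~\cite{u18} takes the same route, and no shorter proof of
the full theorem appears to have been published.

The purpose of this paper is to prove the same theorem, for the same
operator, from two lemmas of a few lines each. The first shows that a
diagonal transformation which preserves magnitudes passes through the
Moore-Penrose inverse, and it is the source of the simplification. It is
in the spirit of work by Schwerdtfeger~\cite{schw} and
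Robinson~\cite{rob} on the non-unitary similarities that pass through
that inverse, and it extends the identity in Uhlmann's appendix, which
concerns positive diagonals that fix a matrix. The second lemma supplies
the scaling. Its idea, least squares on the logarithms of the nonzero
magnitudes, is not new: it is used by Curtis and Reid~\cite{cr72}, it
underlies~\cite{rz92}, and it has been extended to tensors by Nguyen and
Uhlmann~\cite{nu20}. The case needed here is elementary and is proved in
full.

Section~\ref{mpsec} recalls the Moore-Penrose inverse and proves the first
lemma. Section~\ref{scalesec} constructs the scale functions.
Section~\ref{mainsec} states and proves the theorem and gives an example.
Section~\ref{discsec} compares the argument with the original.

\section{The Moore-Penrose Inverse and Magnitude-Preserving Transformations}
\label{mpsec}

Matrices have real, complex, or quaternion elements, $\X^*$ is the
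conjugate transpose of $\X$, and $\Abs[\X]$ is the matrix of magnitudes
$|x_{ij}|$. A {\em positive diagonal} is a diagonal matrix with positive
real diagonal elements; it commutes with every conformant diagonal matrix.

The only matrix-theoretic input is the singular value
decomposition\footnote{For the quaternion case see~\cite{zhang}.}: every
$\X$ can be written as $\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}^*$ with
$\mathbf{U}$ and $\mathbf{V}$ unitary and $\boldsymbol{\Sigma}$
rectangular diagonal, real, and nonnegative. The Moore-Penrose
inverse~\cite{penrose,big} is
$\pinv{\X}=\mathbf{V}\pinv{\boldsymbol{\Sigma}}\mathbf{U}^*$, where
$\pinv{\boldsymbol{\Sigma}}$ is obtained by transposing
$\boldsymbol{\Sigma}$ and inverting its nonzero elements. Hence
\begin{equation}
   \X\pinv{\X}\X=\X, \qquad
   \pinv{\X}\X\pinv{\X}=\pinv{\X}, \qquad
   \rank[\pinv{\X}]=\rank[\X].
   \label{mp}
\end{equation}
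The decomposition also gives the classical formula~\cite{big}
\begin{equation}
   \pinv{\X} ~=~ \lim_{t\to 0^+}\,(\X^*\X+t\I)^{-1}\X^*,
   \label{limit}
\end{equation}
because the expression under the limit is
$\mathbf{V}(\boldsymbol{\Sigma}^*\boldsymbol{\Sigma}+t\I)^{-1}
\boldsymbol{\Sigma}^*\mathbf{U}^*$, and $\sigma/(\sigma^2+t)$ tends to
$1/\sigma$ if $\sigma>0$ and equals $0$ if $\sigma=0$.

By Eq.~(\ref{limit}), the Moore-Penrose inverse transforms like a true
inverse whenever the conjugate transpose does. The conjugate of a nonzero
scalar is its inverse times its squared magnitude, so for a diagonal
transformation it is enough that magnitudes be preserved.

\begin{lemma}
\label{key}
If $\Y=\D\X\E$ for nonsingular diagonal $\D$ and $\E$, and
$\Abs[\Y]=\Abs[\X]$, then
\begin{equation}
   \pinv{\Y} ~=~ \E^{-1}\pinv{\X}\D^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d_i$ and $e_j$ be the diagonal elements of $\D$ and $\E$. If
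$x_{ij}\neq 0$ then
\begin{equation}
   \overline{y_{ij}} ~=~ |y_{ij}|^2\,y_{ij}^{-1}
   ~=~ |x_{ij}|^2\,e_j^{-1}x_{ij}^{-1}d_i^{-1}
   ~=~ e_j^{-1}\,\overline{x_{ij}}\,d_i^{-1},
\end{equation}
and if $x_{ij}=0$ the first and last expressions are both zero. Thus
$\Y^*=\E^{-1}\X^*\D^{-1}$. It follows for real $t>0$ that
$\Y^*\Y+t\I=\E^{-1}(\X^*\X+t\I)\E$, and therefore
\begin{equation}
   (\Y^*\Y+t\I)^{-1}\Y^* ~=~ \E^{-1}(\X^*\X+t\I)^{-1}\X^*\D^{-1}.
\end{equation}
Letting $t\to 0^+$ and applying Eq.~(\ref{limit}) gives the result.
\end{proof}

Note that $\D$ and $\E$ need not be unitary, or multiples of unitaries.
For example, if $\X$ is block diagonal then the rows of each block can be
multiplied, and its columns divided, by a different positive constant.

\section{General Diagonal Scale Functions}
\label{scalesec}

The following requirements are those of~\cite[Definition~IV.2]{u16}.

\begin{definition}
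\label{scaledef}
{\em Scale functions} $\Lf$ and $\Rf$ assign to each $m\times n$ matrix
$\A$ an $m\times m$ positive diagonal $\Lf[\A]$ and an $n\times n$
positive diagonal $\Rf[\A]$ such that, with
$\Sf[\A]\doteq\Lf[\A]\cdot\A\cdot\Rf[\A]$,
\begin{align}
   \Sf[\D_+\A\E_+] &~=~ \Sf[\A], \label{s1}\\
   \Sf[\Pm\A\Qm] &~=~ \Pm\cdot\Sf[\A]\cdot\Qm, \label{s2}\\
   \Lf[\D_u\A\E_u] ~=~ \Lf[\A], &\qquad \Rf[\D_u\A\E_u] ~=~ \Rf[\A]
   \label{s3}
\end{align}
for all positive diagonals $\D_+,\E_+$, permutation matrices $\Pm,\Qm$,
and unitary diagonals $\D_u,\E_u$.
\end{definition}

A {\em positive scaling} of $\A$ is a matrix $\Lm\A\Rm$ with $\Lm$ and
$\Rm$ positive diagonals. A matrix will be called {\em balanced} if the
nonzero magnitudes in each row and in each column have product $1$, where
an empty product is $1$.

\begin{lemma}
\label{scale}
Every matrix $\A$ has exactly one balanced positive scaling, and there are
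scale functions for which $\Sf[\A]$ is that scaling.
\end{lemma}

\begin{proof}
Let $\Omega=\{(i,j):a_{ij}\neq 0\}$. In the Euclidean space
$\mathbb{R}^{\Omega}$ consider the vector and the subspace
\begin{equation}
   \ell ~=~ (\log|a_{ij}|)_{(i,j)\in\Omega}, \qquad
   W ~=~ \left\{(u_i+v_j)_{(i,j)\in\Omega} ~:~
   u\in\mathbb{R}^m,~ v\in\mathbb{R}^n\right\}.
\end{equation}
Taking $\Lm=\Diag[\exp u_i]$ and $\Rm=\Diag[\exp v_j]$ adds $u_i+v_j$ to
$\ell_{ij}$, so the positive scalings of $\A$ correspond one-to-one,
through their log-magnitudes, to the points of $\ell+W$. Since $W$ is
spanned by the indicator vectors of the rows and columns of $\Omega$, a
scaling is balanced exactly when its point lies in $W^{\perp}$. The sets
$\ell+W$ and $W^{\perp}$ meet in exactly one point, the orthogonal
projection of $\ell$ onto $W^{\perp}$. This proves the first statement.

Define $\Lf[\A]$ and $\Rf[\A]$ from the pair $(u,v)$ of least Euclidean
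norm that gives this point. They depend only on $\Abs[\A]$, so
Eq.~(\ref{s3}) holds. Eq.~(\ref{s1}) holds because $\A$ and $\D_+\A\E_+$
have the same positive scalings, and Eq.~(\ref{s2}) holds because
$\Pm\cdot\Sf[\A]\cdot\Qm$ is a balanced positive scaling of $\Pm\A\Qm$.
\end{proof}

\section{The Unit-Consistent Generalized Inverse}
\label{mainsec}

The theorem can now be stated together with the uniqueness property that
accompanies it in~\cite{u16}.

\begin{theorem}[Uhlmann]
\label{main}
Scale functions exist for $m\times n$ real, complex, and quaternion
matrices. For any scale functions, the operator
\begin{equation}
   \uinv{\A} ~\doteq~ \Rf[\A]\cdot
   \pinv{\left(\Lf[\A]\cdot\A\cdot\Rf[\A]\right)}\cdot\Lf[\A]
   \label{udef}
\end{equation}
has the following properties for every $\A$ and all nonsingular diagonal
$\D$ and $\E$:
\begin{align}
   \A\uinv{\A}\A &~=~ \A, \label{g1}\\
   \uinv{\A}\A\uinv{\A} &~=~ \uinv{\A}, \label{g2}\\
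   \uinv{(\D\A\E)} &~=~ \E^{-1}\uinv{\A}\D^{-1}, \label{g3}\\
   \rank[\uinv{\A}] &~=~ \rank[\A]. \label{g4}
\end{align}
Moreover, $\uinv{\A}$ is unchanged if $\Lf[\A]$ and $\Rf[\A]$ in
Eq.~(\ref{udef}) are replaced by any positive diagonals that produce the
same scaled matrix $\Sf[\A]$.
\end{theorem}

\begin{proof}
Existence is given by Lemma~\ref{scale}. Write $\Lm=\Lf[\A]$,
$\Rm=\Rf[\A]$, and $\X=\Lm\A\Rm$, so that $\A=\Lm^{-1}\X\Rm^{-1}$ and
$\uinv{\A}=\Rm\pinv{\X}\Lm$. Then
\begin{equation}
   \A\uinv{\A}\A ~=~ \Lm^{-1}(\X\pinv{\X}\X)\Rm^{-1}, \qquad
   \uinv{\A}\A\uinv{\A} ~=~ \Rm(\pinv{\X}\X\pinv{\X})\Lm,
\end{equation}
and nonsingular factors preserve rank, so Eqs.~(\ref{g1}), (\ref{g2}),
and~(\ref{g4}) follow from Eq.~(\ref{mp}).

Now let $\Lm'$ and $\Rm'$ be any positive diagonals for which
$\Y=\Lm'(\D\A\E)\Rm'$ satisfies $\Abs[\Y]=\Abs[\X]$. Since
$\Y=(\Lm'\D\Lm^{-1})\,\X\,(\Rm^{-1}\E\Rm')$, Lemma~\ref{key} gives
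\begin{equation}
   \Rm'\pinv{\Y}\Lm'
   ~=~ \Rm'(\Rm^{-1}\E\Rm')^{-1}\,\pinv{\X}\,(\Lm'\D\Lm^{-1})^{-1}\Lm'
   ~=~ \E^{-1}\uinv{\A}\D^{-1}.
   \label{both}
\end{equation}
Taking $\D=\I$ and $\E=\I$ proves the last statement of the theorem.
Taking $\Lm'=\Lf[\D\A\E]$ and $\Rm'=\Rf[\D\A\E]$ proves Eq.~(\ref{g3}).
The latter choice is permitted because, on writing $\D=\D_+\D_u$ and
$\E=\E_u\E_+$ with positive and unitary diagonal factors,
Eqs.~(\ref{s1}) and~(\ref{s3}) give
$\Y=\Sf[\D\A\E]=\Sf[\D_u\A\E_u]=\D_u\X\E_u$, which has the same
magnitudes as $\X$.
\end{proof}

The scaled matrix constructed in~\cite[Lemma~V.3]{u16} is a balanced
positive scaling of $\A$, so it coincides with that of Lemma~\ref{scale}.
By the last statement of the theorem, the inverse obtained from
Lemma~\ref{scale} is therefore exactly Uhlmann's UC inverse.

As an illustration, the singular matrix
\begin{equation}
   \A ~=~ \begin{bmatrix}1&2&0\\3&6&0\\0&0&5\end{bmatrix}
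   \qquad\text{has balanced scaling}\qquad
   \X ~=~ \begin{bmatrix}1&1&0\\1&1&0\\0&0&1\end{bmatrix},
\end{equation}
which is produced by $\Lm=\Diag[\alpha,\,\alpha/3,\,\beta]$ and
$\Rm=\Diag[1/\alpha,\,1/(2\alpha),\,1/(5\beta)]$ for any
$\alpha,\beta>0$. Both free parameters cancel, as the theorem requires:
\begin{equation}
   \uinv{\A} ~=~ \Rm
   \begin{bmatrix}1/4&1/4&0\\1/4&1/4&0\\0&0&1\end{bmatrix}\Lm
   ~=~ \begin{bmatrix}1/4&1/12&0\\1/8&1/24&0\\0&0&1/5\end{bmatrix}.
\end{equation}

\section{Discussion}
\label{discsec}

The construction of $\uinv{\A}$, the theorem, and the routine verification
of Eqs.~(\ref{g1}), (\ref{g2}), and~(\ref{g4}) are Uhlmann's. The rest of
the argument is simplified in two ways:
\begin{enumerate}
\item The original proof accounts separately for the positive parts of
$\D$ and $\E$ (by a transformation rule for the scale factors), for their
unitary parts (by unitary consistency of the Moore-Penrose inverse), and
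for the ambiguity in the factors (by rank factorization). Here all three
are covered by the single application of Lemma~\ref{key} in
Eq.~(\ref{both}). It is never necessary to determine how the scale factors
transform or how many choices of them exist.
\item The closed-form scaling for matrices without zeros, the
Rothblum-Zenios feasibility theorem, and the deletion and reinsertion of
zero rows and columns are all replaced by the decomposition
$\mathbb{R}^{\Omega}=W\oplus W^{\perp}$.
\end{enumerate}

The proof also isolates what a scaling has to accomplish.
Eq.~(\ref{both}) uses neither balance nor permutation consistency. Any
rule for choosing a positive scaling gives a unit-consistent inverse
through Eq.~(\ref{udef}), provided that the magnitudes of the scaled
matrix do not depend on the choice of units.

\begin{thebibliography}{99}

\bibitem{big}
A.~Ben-Israel and T.~N.~E. Greville, {\em Generalized Inverses: Theory and
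Applications}, 2nd ed., Springer, 2003.

\bibitem{cr72}
A.~R. Curtis and J.~K. Reid, ``On the automatic scaling of matrices for
Gaussian elimination,'' {\em J. Inst. Math. Appl.}, 10:118--124, 1972.

\bibitem{nu20}
T.~D. Nguyen and J.~Uhlmann, ``Canonical tensor scaling,''
arXiv:2009.01175, 2020.

\bibitem{penrose}
R.~Penrose, ``A generalized inverse for matrices,'' {\em Proc. Cambridge
Philos. Soc.}, 51:406--413, 1955.

\bibitem{rob}
D.~W. Robinson, ``On the covariance of the Moore-Penrose inverse,''
{\em Linear Algebra Appl.}, 61:91--99, 1984.

\bibitem{rz92}
U.~G. Rothblum and S.~A. Zenios, ``Scalings of matrices satisfying
line-product constraints and generalizations,'' {\em Linear Algebra
Appl.}, 175:159--175, 1992.

\bibitem{schw}
H.~Schwerdtfeger, ``On the covariance of the Moore-Penrose inverse,''
{\em Linear Algebra Appl.}, 52/53:629--643, 1983.

\bibitem{u16}
J.~Uhlmann, ``Unit consistency, generalized inverses, and effective system
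design methods,'' arXiv:1604.08476, 2016.

\bibitem{u18}
J.~Uhlmann, ``A generalized matrix inverse that is consistent with respect
to diagonal transformations,'' {\em SIAM J. Matrix Anal. Appl.},
39(2):781--800, 2018. Also arXiv:2604.00049.

\bibitem{rga}
J.~Uhlmann, ``On the relative gain array (RGA) with singular and
rectangular matrices,'' {\em Appl. Math. Lett.}, 93, 2019. Also
arXiv:1805.10312.

\bibitem{zu18}
B.~Zhang and J.~Uhlmann, ``A generalized matrix inverse with applications
to robotic systems,'' arXiv:1806.01776, 2018.

\bibitem{zhang}
F.~Zhang, ``Quaternions and matrices of quaternions,'' {\em Linear Algebra
Appl.}, 251:21--57, 1997.

\end{thebibliography}

\end{document}
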